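# DNA-Based Storage: Dispersion and the Gain from Confusable Molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy shuffling-sampling channel of Shomorony and Heckel, data is stored on $M$ unordered molecules of length $L=\beta\log M$, which are sampled at random and read with errors. Capacity results fix the number of storable bits to within $o(ML)$. We show that, at error probability $\epsilon$, this number is
$$I_M^*+L\sqrt{MV}\,\Phi^{-1}(\epsilon)+o(L\sqrt M),$$
where $I_M^*$ is the maximal mutual information and $V$ has a single-letter formula. This holds for discrete memoryless noise and every $\beta$ with positive capacity, under two conditions. The number of draws per molecule must have finite moments and a gap-free support containing $0$ and $1$, and all optimal input compositions must give the same $V$.

For binary symmetric noise with $0<p<1/2$ and Bernoulli sampling with loss probability in $(0,1)$, we evaluate $I_M^*$ to within $M^{2-\beta\kappa+o(1)}+O(\log M)$, for an explicit $\kappa=\kappa(p)$. The expansion then takes a closed form when $\beta\kappa>3/2$. For $p\le0.03$ and for $p\ge0.1$, the constant $3/2$ cannot be lowered.

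## 1 Introduction

A DNA archive holds its data in a large pool of short molecules. The pool has no order, and the reader cannot choose which molecules are sequenced. Some are read several times, some are missed, and each read may contain errors.

Shomorony and Heckel [1] modeled these effects by the noisy shuffling-sampling channel. Their main theorem treats $M$ binary molecules of length $L=\beta\log M$. Each is lost with probability $q$ and is otherwise read once through a binary symmetric channel (BSC) with crossover probability $p$. They proved that the capacity is
$$C=(1-q)\big(1-H(p)-1/\beta\big)\quad\text{if } p<1/4\text{ and }\beta(1-H(2p))>2. \tag{1}$$
For the channel without losses, Liu and Raviv [2] recently determined the capacity for all $(p,\beta)$.

A capacity result does not say how many bits must be given up to lower the error probability. It also hides the second of two competing effects identified in [1]. Similar molecules reduce the entropy of the output, but they also reduce the cost of losing the order. Our goal is to quantify the price of reliability and the net gain from such molecules.

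### 1.1 Contributions

Let $B(M,\epsilon)$ be the largest number of bits that can be stored with error probability $\epsilon$. Let $I_M^*$ be the largest mutual information between the stored pool and the reads.

**Dispersion for general noise and sampling.** Under assumptions (A1)–(A3) of Section 2, we determine $B(M,\epsilon)-I_M^*$ to within $o(L\sqrt M)$ (Theorem 1). The assumptions allow Bernoulli, Poisson and negative binomial sampling. They also allow noise so strong that the reads cannot be grouped reliably by their source.

**The binary symmetric case.** For the channel in (1), with $0<p<1/2$ and $0<q<1$, define
$$A_M=(1-q)M\Big[L(1-H(p))-\log\frac Me\Big]+qM\log q,$$
$$\kappa=\min\Big\{1-\log\big(1+2\sqrt{p(1-p)}\big),\ 1-H\big(2p(1-p)\big)\Big\}.$$
If $\beta\kappa>3/2$, we show that
$$B(M,\epsilon)=A_M+L\sqrt{Mq(1-q)}\,\big(1-H(p)-1/\beta\big)\,\Phi^{-1}(\epsilon)+o(L\sqrt M). \tag{2}$$
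This range contains every $(p,\beta)$ in (1) with $p>0$.

When $p\le0.03$ or $p\ge0.1$, and the capacity is positive, (2) is false for $\beta\kappa<3/2$. The gain from confusable molecules then exceeds the Gaussian term by a power of $M$. Theorem 2 gives the exact exponent of this gain in an explicit range of parameters.

### 1.2 Related literature

Lenz, Siegel, Wachter-Zeh and Yaakobi [3] extended (1) to multiple draws. Weinberger and Merhav [4] treated general memoryless noise, with bounds that meet for large $\beta$. Goyal et al. [5] added synthesis errors. The converse of Liu and Raviv [2] approximates the law of one read by a member of a small family. Our Lemma 1 uses a device of the same kind. All of these capacity results have precision $o(ML)$.

It is known from work on error exponents that atypical sampling is a dominant cause of errors [4, 6]. Finite-length work includes an achievability bound for insertion and deletion noise [7] and a Gaussian approximation for MDS-coded storage [8]. We know of no earlier normal approximation with a matching converse for the noisy shuffling-sampling channel.

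For ordinary memoryless channels, such approximations are classical [9]. Our $V$ is the analogue of the variance contributed by a random channel state [10]. Those results rest on an information density that is a sum of independent terms, and shuffling destroys this structure.

## 2 Problem setting and channel models

Logarithms are binary, and $\Phi$ is the standard normal distribution function. We let $M\to\infty$ with $L/\log M\to\beta$, and write $b=1/\beta$. The noise is a memoryless channel $W$ with finite alphabets $\mathcal X$ and $\mathcal Y$. On input $X=(X_1,\dots,X_M)\in(\mathcal X^L)^M$, the storage channel acts as follows.

1. Molecule $m$ is drawn $N_m$ times. The $N_m$ are i.i.d. with law $Q=(q_0,q_1,\dots)$ and mean $\lambda$.
2. Each draw passes independently through $W$. The resulting tuple $\xi_m$ of $N_m$ reads is the *cluster* of molecule $m$.
3. The decoder receives the multiset $Y=\xi_1+\dots+\xi_M$ of all $N=\sum_mN_m$ reads. Equivalently, it receives them in uniformly random order.

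We define $B(M,\epsilon)$ as the logarithm of the largest size of a code with average error probability at most $\epsilon$, and set $I_M^*=\sup_{P_X}I(X;Y)$.

For a law $P$ on $\mathcal X$, let $H_d(P)$ be the entropy of $d$ independent noisy copies of one letter drawn from $P$. Let $h(P)$ be the entropy of one copy given the letter, and put $I_d=H_d-dh$. Define $g_P(0)=0$ and
$$g_P(d)=\min\{I_d(P)-b,\ d\,(I_1(P)-b)\},\qquad d\ge1, \tag{3}$$
$$\Gamma(P)=\mathbf E\,g_P(N_1),\qquad V(P)=\operatorname{Var}g_P(N_1),\qquad C=\max_P\Gamma(P).$$
We make three assumptions.

- **(A1)** All moments of $Q$ are finite, $q_0,q_1>0$, and $q_{d+1}>0$ implies $q_d>0$.
- **(A2)** $\max_PI_1(P)>b$, or equivalently $C>0$.
- **(A3)** $V(P)$ takes the same value $V$ at all maximizers of $\Gamma$.

Since $|g_P(d)|=O(d)$, both $\Gamma$ and $V(\cdot)$ are continuous. Also $V>0$, because $g_P(1)>g_P(0)$ at a maximizer. Assumption (A3) holds for every $W$ under Bernoulli sampling. It holds for every $Q$ if $W$ has linearly independent rows, since $\Gamma$ is then strictly concave.

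## 3 Dispersion of the noisy shuffling-sampling channel

**Theorem 1.** *Under (A1)–(A3), $I_M^*=MLC+o(ML)$, and for every $\epsilon\in(0,1)$,*
$$B(M,\epsilon)=I_M^*+L\sqrt{MV}\,\Phi^{-1}(\epsilon)+o(L\sqrt M).$$

In particular, the capacity is $C$ and the strong converse holds. If (A2) fails, Lemma 1 below shows that the capacity is zero.

The first entry in (3) charges a cluster once for its unknown position. The second charges each read separately. The second entry is absent from the achievability bound stated in [4] for all $\beta>1$, but some such correction is necessary. Sampling is a preprocessing step for a shuffling channel with about $\lambda M$ inputs. So, by [2], no positive rate is possible on the BSC when $\beta(1-H(p))\le1$.

### 3.1 Motivation for the proof

A molecule drawn $d$ times should be worth about $Lg_P(d)$ bits, which suggests the variance $ML^2V$. The difficulty is that this value is accurate only to $o(L)$ bits per molecule. The errors could add up to much more than $L\sqrt M$.

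We therefore apply the estimate to only $O(\sqrt M)$ molecules. We erase that many clusters at random and follow the information density, with the nominal values of the clusters subtracted. This remainder is nearly monotone under erasure. A large variance therefore forces its mean to rise, while the optimality of $I_M^*$ caps the mean. The method combines sprinkling and the Margulis–Russo formula from percolation with the Efron–Stein inequality; see [11] for the last two.

### 3.2 The information density of efficient inputs

Let $P_m$ be the type of $X_m$, and let $\Lambda_x(u)=\sum_mW(u|x_m)$. Call a read $u$ of molecule $m$ *crowded* if $\Lambda_X(u)>L^2W(u|X_m)$. Let $\rho_m$ be the probability of this event given $X$. Where $m$ is not summed over, it denotes an independent uniform index. The next three lemmas are proved in the appendix.

**Lemma 1.** *Under (A1), uniformly over input laws,*
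$$I(X;Y)\le ML\,\mathbf E\big[\Gamma(P_m)^+(1-q_1\rho_m/\lambda)\big]+o(ML).$$

Let $Y^\tau$ be the output after each cluster is erased independently with probability $\tau$.

**Lemma 2.** *Uniformly over input laws and $\tau\in[0,1]$,*
$$I(X;Y^\tau)\le I_M^*-\tau ML\,(C-o(1)).$$

Lemma 1 and the case $\tau=1$ give $I_M^*=MLC+o(ML)$. Call a sequence of input laws *efficient* if $I(X;Y)\ge MLC-o(ML)$. By Lemma 1, efficient inputs satisfy
$$\mathbf E\rho_m\to0\qquad\text{and}\qquad\Gamma(P_m)\to C\text{ in probability}. \tag{4}$$

Let $i(x;y)=\log\frac{P(y|x)}{P(y)}$ and $\Delta_m=i(X;Y)-i(X;Y-\xi_m)$. Both terms of $\Delta_m$ are finite because $q_0>0$.

**Lemma 3.** *(a) There is a constant $c$ such that, for every input law, $|\Delta_m|\le cLN_m+R_m$ with $\mathbf ER_m^4\le c$.*

*(b) For efficient inputs and every $\eta>0$, $\Pr\big(\Delta_m>Lg_{P_m}(N_m)+\eta L\big)\to0$.*

We will also condition on sets $\mathcal A$ of inputs. Writing $i=\log[P(x|y)/P(x)]$ and applying Gibbs' inequality to the posterior gives
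$$\mathbf E[i(X;Y^\tau)\mid X\in\mathcal A]\le I(X;Y^\tau\mid X\in\mathcal A)+\log\frac1{\Pr(\mathcal A)}. \tag{5}$$

The main step is the following one-sided approximation.

**Proposition 1.** *For efficient inputs, define*
$$G=L\sum_m\big(g_{P_m}(N_m)-\Gamma(P_m)\big),\qquad f=\frac{i(X;Y)-I_M^*-G}{L\sqrt M}.$$
*Then $G/(L\sqrt{MV})$ converges in law to a standard normal, and $\mathbf Ef^+\to0$.*

*Proof.* By (4), (A3) and compactness, $M^{-1}\sum_mV(P_m)\to V$ in probability. The Berry–Esseen theorem, applied given $X$, proves the first claim.

For the second, fix constants $K,T>0$. Give the clusters independent uniform marks in $[0,1]$. At time $t\in[0,K]$, empty those whose mark is at most $\tau=t/\sqrt M$. View $f$ as a fixed function of $X$ and the clusters, and let $f_t$ be its value at time $t$.

Emptying cluster $m$ lowers $f$ by $\delta_m/\sqrt M$, where
$$\delta_m=\Delta_m/L-g_{P_m}(N_m).$$
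This is zero for an empty cluster. Let $\delta_{m,t}$ be its value at time $t$, and put $\mu_t=\mathbf E[f_t|X]$ and $\sigma_t^2=\operatorname{Var}(f_t|X)$. All limits in $M$ below are uniform in $t\le K$.

*Step 1: near monotonicity.* The law at time $t$ has a density with respect to the law at time $0$. Its second moment is
$$\big(1+\tau^2(1-q_0)/q_0\big)^M\le e^{K^2/q_0}.$$
By Cauchy–Schwarz and Lemma 3, $\delta_{m,t}^+\to0$ in probability. Moreover $|\delta_{m,t}|\le c'N_m+R_{m,t}/L$, where $\mathbf ER_{m,t}^2=O_K(1)$ and $c'$ does not depend on $K$. Hence
$$\mathbf E\delta_{m,t}^+\to0,\qquad \mathbf E\big[\delta_{m,t}^2;\,|\delta_{m,t}|>T\big]\le\varepsilon(T)+o(1), \tag{6}$$
where $\varepsilon(T)=4c'^2\,\mathbf E[N_1^2;\,2c'N_1>T]$ tends to $0$ as $T\to\infty$. Summing the positive parts of the jumps gives
$$\mathbf E(f_0-f_t)^+\le\int_0^t\frac{\mathbf E\delta_{m,t'}^+}{1-t'/\sqrt M}\,dt'\to0. \tag{7}$$

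*Step 2: the mean is capped.* Since $\Gamma\le C$,
$$L\sqrt M\,\mu_t\le\mathbf E[i(X;Y^\tau)|X]-I_M^*+\tau MLC.$$
Apply (5) with $\mathcal A=\{\mu_t>0\}$, and apply Lemma 2 to the conditioned input. This gives
$$\mathbf E\mu_t^+\le K\,o(1)+\frac1{L\sqrt M}\to0. \tag{8}$$

*Step 3: variance forces drift.* Differentiating in the erasure probability gives
$$(1-\tau)\mu_t'=-\mathbf E[\delta_{m,t}|X].$$
The Efron–Stein inequality gives $\sigma_t^2\le\mathbf E[\delta_{m,t}^2|X]$. For every real $\delta$,
$$\delta^2\le-T\delta+\chi(\delta),\qquad \chi(\delta)=2T\delta^++\delta^2\,\mathbb 1\{|\delta|>T\}.$$
Therefore, once $\tau\le1/2$,
$$\frac{\sigma_t^2}{1+\mu_t^2}\le T\,\frac d{dt}\arctan\mu_t+2\,\mathbf E[\chi(\delta_{m,t})|X].$$
Take expectations, average over $[0,K]$ and use (6). We obtain a deterministic time $t=t_M\le K$ with
$$\mathbf E\frac{\sigma_t^2}{1+\mu_t^2}\le\frac{\pi T}K+2\varepsilon(T)+o(1). \tag{9}$$

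*Step 4: conclusion.* Fix $a\in(0,1)$. If $\mu\le a$, then $(2a-\mu)^2\ge a^2(1+\mu^2)/2$. Chebyshev's inequality at time $t_M$, together with (7)–(9), yields
$$\limsup_M\Pr(f_0>3a)\le\frac2{a^2}\Big(\frac{\pi T}K+2\varepsilon(T)\Big).$$
Letting $K\to\infty$ and then $T\to\infty$ shows that $f^+\to0$ in probability.

Finally, $f^+\le|f_0-\mu_0|+\mu_0^+$. The first term is bounded in $L^2$ by Efron–Stein, and the second tends to $0$ in $L^1$ by (8). So $\mathbf Ef^+\to0$. ∎

### 3.3 Converse and achievability

We use two standard bounds [12]. For every input law there is a code of size $2^k$ with error probability at most $\Pr(i\le k+L)+2^{-L}$. Conversely, every code of size $2^k$ has error probability at least $\Pr(i\le k-L)-2^{-L}$, where $X$ is a uniform codeword.

*Converse.* Consider any sequence of input laws, and let
$$\mathcal A=\{x:\ \mathbf E[i\,|\,X=x]\ge I_M^*-2M^{3/4}\}.$$
Lemma 3(a) and Efron–Stein give $\mathbf E\operatorname{Var}(i|X)=O(ML^2)$. Thus
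$$\Pr\big(X\notin\mathcal A,\ i>I_M^*-M^{3/4}\big)\to0.$$
If $\Pr(\mathcal A)<1/M$, the set $\mathcal A$ is negligible too. For the remaining $M$, the input conditioned on $\mathcal A$ is efficient, by (5). Its information density $i_{\mathcal A}$ satisfies $i\le i_{\mathcal A}+\log M$ on $\mathcal A$. Proposition 1 now gives, for each real $r$,
$$\limsup_M\Pr\big(i>I_M^*+rL\sqrt{MV}\big)\le1-\Phi(r).$$
Taking $r>\Phi^{-1}(\epsilon)$ proves the converse.

*Achievability.* Choose inputs with $I(X;Y)\ge I_M^*-1$. They are efficient and have $\mathbf Ef\to0$, so Proposition 1 gives $\mathbf E|f|\to0$. Hence $(i-I_M^*)/(L\sqrt{MV})$ is asymptotically standard normal. The first standard bound completes the proof of Theorem 1. ∎

## 4 The binary symmetric shuffling-sampling channel

We return to the channel in (1), with $0<p<1/2$ and $0<q<1$. Here $V=q(1-q)(1-H(p)-b)^2$, and it remains to evaluate $I_M^*$.

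### 4.1 The gain from confusable molecules

Write $\bar a=1-a$ and $a*p=a\bar p+\bar ap$. Put
$$s=2p\bar p,\qquad z=2\sqrt{p\bar p},\qquad R_0=1-\log(1+z),\qquad R_2=1-H(s),$$
so that $\kappa=\min\{R_0,R_2\}$. Let $E_r$ be the random coding exponent of the BSC. It is nonincreasing, and
$$E_r(R)=R_0-R\quad\text{for }R\le R_{\rm cr}=1-H\Big(\frac{\sqrt p}{\sqrt p+\sqrt{\bar p}}\Big).$$

**Theorem 2.** *Suppose $\beta(1-H(p))>1$, and let*
$$\theta=\max\big\{1-\beta E_r(1/\beta),\ \min\{1,\,2-\beta R_2\}\big\}.$$
*Then*
$$M^{\theta-o(1)}-O(\log M)\le I_M^*-A_M\le M^{2-\beta\kappa+o(1)}+O(\log M).$$
*In particular, if $1<\beta\kappa<2$ and either $R_2\le R_0$ or $\beta R_{\rm cr}\ge1$, then $I_M^*-A_M=M^{2-\beta\kappa+o(1)}$.*

**Corollary 1.** *Suppose $\beta(1-H(p))>1$, and fix $\epsilon\in(0,1)$.*

*(a) If $\beta\kappa>3/2$, then (2) holds. This condition is implied by the one in (1).*

*(b) If $\beta\kappa<3/2$, and $p\le0.03$ or $p\ge0.1$, then $B(M,\epsilon)\ge A_M+M^{1/2+c}$ for some $c>0$ and all large $M$.*

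For $p=0.01$ and $p=0.1$, the thresholds are $\beta\approx2.03$ and $\beta\approx4.69$. The condition in (1) requires about $2.33$ and $7.19$. The corollary is derived in Appendix E.

### 4.2 Converse

List the reads in random order as $Y_1,\dots,Y_N$, and let $S_k$ be the index of the source of $Y_k$. Define the entropy deficit
$$\mathcal D=L\,\mathbf EN-H(Y_1,\dots,Y_N|N)\ge0.$$
As in [1], expanding $H(Y,S|X,N)$ in two ways gives
$$\begin{aligned}I(X;Y)&=L(1-H(p))\,\mathbf EN-\mathbf E\log\frac{M!}{(M-N)!}+H(S|X,Y)-\mathcal D\\&=A_M+H(S|X,Y)-\mathcal D+O(\log M).\end{aligned} \tag{10}$$
The second line uses Stirling's formula and $\mathbf E[n\log n]=qM\log(qM)+O(1)$ for $n\sim\mathrm{Bin}(M,q)$. The upper bound of Theorem 2 follows from (10) and the next lemma, proved in Appendix D.

**Lemma 4.** *Uniformly over input laws, $H(S|X,Y)\le\mathcal D+M^{2-\beta\kappa+o(1)}+O(1)$.*

### 4.3 Intuition for Lemma 4

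The source of a read is uncertain when another molecule lies near that read. Frequent events of this kind make later reads predictable from earlier ones, which increases $\mathcal D$. They are free only at the frequency with which uniform reads would imitate them by chance.

Under typical noise, the sign of a confusion is a pair of reads at distance $sL$. This gives $R_2$. Under atypical noise, we add artificial noise to the observed read until the confusion becomes typical. Optimizing over the noise level gives the cutoff rate $R_0$.

### 4.4 Achievability

*Independent molecules.* For i.i.d. uniform molecules, $\mathcal D=0$. Given $N$, the entropy $H(S|X,Y)$ is at least the sum over $k$ of $H(S_k|X,Y,(S_j)_{j\ne k})$.

Each term is the equivocation of a random code with $M-N+1$ words on the BSC. It is therefore at least the optimal error probability of that code. With probability tending to one, both $N$ and $M-N$ are of order $M$. The average error probability is then $2^{-LE_r(b)+o(L)}$, since the random coding exponent is exact for the ensemble average [13]. Hence
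$$H(S|X,Y)\ge M^{1-\beta E_r(b)-o(1)}.$$

*Duplicated molecules.* Suppose $0<\vartheta<\min\{1,2-\beta R_2\}$, and let $k=\lfloor M^\vartheta\rfloor$. Take $M-k$ i.i.d. uniform molecules and write $k$ of them twice. Exchanging two copies leaves $(X,Y)$ unchanged, so $H(S|X,Y)\ge(1-q)k$. By (10), it suffices to show that $\mathcal D=o(k)$.

Call a duplicated pair *exceptional* if both copies are read and the two reads are at distance below $(s-\eta)L$. The expected number of such pairs is $k2^{-\Omega(L)}$. By convexity of divergence, we may condition on $N$, on the number of fully read pairs, and on the positions of the exceptional pairs. Each exceptional pair contributes at most $2L$, for a total of $o(k)$ in expectation.

The other $n$ positions contain a uniformly placed matching of $j\le k$ pairs. Relative to the uniform law, each pair has a density $\ell\le\ell_{\max}=2^{L(R_2+O(\eta))}$. There are at least $(n-2j)^{2j}/(2^jj!)$ matchings, so the joint density is at most
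$$\Big(\frac{2\sum_{a<a'}\ell(Y_a,Y_{a'})}{(n-2j)^2}\Big)^j.$$
Two reads not matched to each other are independent and uniform, so they have $\mathbf E\ell=1$. By Jensen's inequality, the divergence is at most
$$k\log\frac{n^2+2k\ell_{\max}}{(n-2k)^2}.$$
For small $\eta$ we have $k\ell_{\max}=o(M^2)$, so this is $o(k)$ when $N\ge(1-q)M/2$. The remaining event has probability $e^{-\Omega(M)}$ and divergence at most $ML$. This proves Theorem 2. ∎

## 5 Discussion

Under (A1)–(A3), the price of reliability is set to leading order by the sampling process. The noise enters $V$ only through the values $g_P(d)$. For the BSC with Bernoulli sampling and $\beta\kappa>3/2$, independent uniform molecules attain $I_M^*$ to within $o(\sqrt M)$.

Three questions remain open here. First, the proof of Theorem 1 needs $q_0>0$, so it does not cover the channel without losses. Second, we evaluate $I_M^*$ beyond first order only for the BSC with Bernoulli sampling. Third, the exponents in Theorem 2 do not always agree, and we have not established the exact threshold for (2) when $0.03<p<0.1$.

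## References

[1] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," arXiv:2001.06311.

[2] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300.

[3] A. Lenz, P. H. Siegel, A. Wachter-Zeh and E. Yaakobi, "The noisy drawing channel: Reliable data storage in DNA sequences," *IEEE Trans. Inf. Theory*, 2023.

[4] N. Weinberger and N. Merhav, "The DNA storage channel: Capacity and error probability bounds," arXiv:2109.12549.

[5] K. Goyal, S. Pearson, J. Ribeiro and S. Kas Hanna, "The synthesis-sequencing channel for DNA-based data storage," arXiv:2606.07216.

[6] Y. H. Ling and J. Scarlett, "Exact error exponents of concatenated codes for DNA storage," arXiv:2409.01223.

[7] I. Maarouf, G. Liva, E. Rosnes and A. Graell i Amat, "Finite blocklength performance bound for the DNA storage channel," arXiv:2212.09303.

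[8] S. Kas Hanna, "On the reliability of information retrieval from MDS coded data in DNA storage," arXiv:2502.06618.

[9] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[10] M. Tomamichel and V. Y. F. Tan, "Second-order coding rates for channels with state," arXiv:1305.6789.

[11] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[12] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

[13] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inf. Theory*, 1973.

[14] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

## A Proof of Lemma 1

Let $\nu_j$ be the law of $j$ reads of an i.i.d.-$P$ molecule, averaged over all types $P$ of length $L$. Call a cluster of a molecule $x$ of type $P$ *typical* if each of its reads $u$, and each sub-tuple $\mathbf u$ of any size $j$, satisfy
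$$|\log W(u|x)+Lh(P)|\le L^{2/3},\qquad-\log\nu_j(\mathbf u)\le LH_j(P)+L^{2/3}. \tag{11}$$
There are polynomially many types in $L$. So, by Chebyshev's inequality, a cluster of bounded size is typical with probability $1-o(1)$, uniformly in $x$.

In this proof $Y$ is the randomly ordered list. Given $X=x$ and $(N_m)$, a list $(u_1,\dots,u_N)$ has probability at most $\frac{\prod_mN_m!}{N!}\prod_k\Lambda_x(u_k)$. Since $N!\ge M^Ne^{-M}$,
$$H(Y|X)\ge\mathbf E\sum_{k\le N}\log\frac M{\Lambda_X(Y_k)}-O(M). \tag{12}$$
Every summand is nonnegative. We bound $H(Y)$ by giving a prefix description of $Y$.

First describe $\lceil M/\sqrt L\rceil$ molecules sampled from $X$ with replacement. This takes $o(ML)$ bits. Let $\hat\nu$ be the average of their read distributions.

Let $\Lambda'(u)$ be the sum of those terms of $\Lambda(u)=\Lambda_X(u)$ that are below $\Lambda(u)/L^2$. A read of a uniform molecule is crowded and equal to $u$ with probability $\Lambda'(u)/M$. So crowded reads with $\Lambda'<\Lambda/L$ have total probability at most $1/L$.

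If $\Lambda'\ge\Lambda/L$, the contribution of these small terms to $\hat\nu(u)$ has mean $\Lambda'/M$. Its variance is at most $L^{-1/2}$ times its squared mean. Thus the probability that a read is crowded and violates
$$\hat\nu(u)\ge\frac{\Lambda(u)}{2LM} \tag{13}$$
is $o(1)$.

Fix $d_0$. Call a cluster *regular* if it has at most $d_0$ reads, is typical, and satisfies (13) at its crowded reads. The expected number of reads in other clusters is at most $M(\mathbf E[N_1;N_1>d_0]+o(1))$. Describe the reads as follows.

- Write out the reads of irregular clusters in full.
- Encode each crowded read of a regular cluster using $\hat\nu$. By (13), this costs at most its summand in (12) plus $O(\log L)$.
- Encode the $j$ uncrowded reads of a regular cluster either separately using $\nu_1$, or jointly using $\nu_j$ with $j-1$ pointers to their positions. Use the cheaper option.

Describing $N$ and the treatment of each position takes $O_{d_0}(M)$ bits on average. A pointer may be charged $\log M$ bits, since $\mathbf E[N\log^+(N/M)]=O(M)$.

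By (11), the summand in (12) of an uncrowded regular read is at least $\log M+Lh(P_m)-o(L)$. So for $j\geq1$ the cost of the third item exceeds its summands by at most
$$L\min\{H_j+(j-1)b,\ jH_1\}-jL(b+h)+o(L)=Lg_{P_m}(j)+o(L).$$
Let $N_m'$ count the uncrowded reads of molecule $m$. Letting $d_0\to\infty$ after $M$ gives
$$I(X;Y)\le ML\,\mathbf E\,g_{P_m}(N_m')^++o(ML).$$

If $I_1(P)\le b$, then $g_P\le0$. Otherwise $g_P$ is nonnegative and nondecreasing, and $\Gamma(P)\le\lambda g_P(1)$. Given $X$ and $m$, the event $\{N_m=1,N_m'=0\}$ has probability $q_1\rho_m$. Hence
$$\mathbf E[g_{P_m}(N_m')^+\,|\,X,m]\le\Gamma(P_m)^+-q_1\rho_m\,g_{P_m}(1)^+\le\Gamma(P_m)^+(1-q_1\rho_m/\lambda).\qquad∎$$

## B Proof of Lemma 2

Let $P$ maximize $\Gamma$. Let $\zeta_1,\zeta_2,\dots$ be the clusters of fresh i.i.d.-$P$ molecules, and put $Z_k=\zeta_1+\dots+\zeta_k$. We first show that, for $n=ML$,
$$H(Z_n)\ge nL\,(C+\lambda h-o(1)). \tag{14}$$

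Fix $d\ge1$ with $q_d>0$. Let $\mathcal T$ consist of the $d$-tuples in which every sub-tuple, of any size $j$, has probability $2^{-LH_j\pm L^{2/3}}$ under the law of $j$ reads of a fresh molecule. List all $d$-tuples of distinct occurrences in $Z_n$ that lie in $\mathcal T$.

Classify tuples by the partition $\Pi$ of $\{1,\dots,d\}$ induced by their sources. Since $Q$ has finite moments, the expected length of the list is at most
$$\sum_\Pi O(n^{|\Pi|})\,2^{L\left(H_d-\sum_{E\in\Pi}H_{|E|}\right)+o(L)}.$$
Conditioning on $|\zeta_1|=d$ multiplies this bound by at most $1/q_d$. The list then contains $\zeta_1$ with probability $1-o(1)$. Fano's inequality for lists gives
$$I(\zeta_1;Z_n\mid|\zeta_1|=d)\ge L\min_\Pi\sum_{E\in\Pi}(H_{|E|}-b)-o(L).$$

Put $a=\min\{H_1-b,(H_d-b)/d\}$. The concave sequence $H_j-b-aj$ is nonnegative at $j=1$ and $j=d$, and hence between them. So the minimum over $\Pi$ is at least $ad=g_P(d)+dh$. By independence, $H(Z_n)\ge nI(\zeta_1;Z_n)$. Summing over $d$ with Fatou's lemma proves (14).

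Next let $Y'$ be any random multiset independent of the $\zeta_j$, with $H(Y')=O(ML)$. The increment
$$H(Y'+Z_k)-H(Y'+Z_{k-1})=I(\zeta_1;Y'+Z_k)$$
is nonincreasing in $k$ by data processing, as in [14]. For $k\le M$, it follows that
$$H(Y'+Z_k)-H(Y')\ge\frac kn\big(H(Z_n)-H(Y')\big)\ge kL\,(C+\lambda h-o(1)). \tag{15}$$

Now replace each molecule of $X$, independently with probability $\tau$, by a fresh one. Let $k$ be the number replaced and $F$ the list of fresh molecules. The new output is $Y^\tau+Z_k$. Given $k$, the pair $(X,Y^\tau)$ is independent of $(F,Z_k)$, and $H(Z_k|F)\le k(H(Q)+\lambda Lh)$. By data processing and (15),
$$I_M^*\ge I(X,F;Y^\tau+Z_k\,|\,k)\ge I(X;Y^\tau|k)+\tau ML\,(C-o(1)).$$
Finally, $I(X;Y^\tau|k)\ge I(X;Y^\tau)$ because $k$ is independent of $X$. ∎

## C Proof of Lemma 3

**(a)** Let $Y_0=Y-\xi_m$. Its law is at most $1/q_0$ times that of $Y$. Give a tuple $\mathbf u$ of $d$ reads the weight $\omega(\mathbf u)=(2|\mathcal Y|^L)^{-d}$. The weights of all tuples sum to $2$. Summing first over multisets and then over $\mathbf u$,
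$$\mathbf E\Big[\omega(\xi_m)\frac{P(Y)}{P(Y_0)}\Big]\le\frac2{q_0},\qquad\mathbf E\Big[\omega(\xi_m)\frac{P(Y_0)}{P(Y)}\Big]\le2.$$
The same bounds hold with $P(\cdot|X)$ in place of $P(\cdot)$. If $\Sigma$ is the sum of these four variables, then
$$|\Delta_m|\le2\log\frac1{\omega(\xi_m)}+2\log(1+\Sigma).$$
This proves (a), since $\mathbf E\Sigma=O(1)$.

**(b)** It suffices to condition on $N_m=d$, for a fixed $d\ge1$ with $q_d>0$. Write $\xi_m=(U_1,\dots,U_d)$, and in this proof let $Y_j=Y_0+U_1+\dots+U_j$. Then $Y_j$ has the law of the output given $N_m=j$, and $q_j>0$ by (A1).

For a multiset $y$ with multiplicities $y(u)$, put $y!=\prod_uy(u)!$. Define $J(y)=y!\,P(y)$ and $J(y|x)=y!\,P(y|x)$, so that $i(x;y)=\log[J(y|x)/J(y)]$.

*The numerator.* For fixed $x$ and $u$,
$$\sum_yP(y|x)\frac{J(y+u|x)}{J(y|x)}\le\sum_y(y(u)+1)\,P(y+u|x)=\lambda\Lambda_x(u).$$
Given $(X,m)$, the read $U_j$ is independent of $Y_{j-1}$. Therefore
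$$\mathbf E\frac{J(Y_j|X)}{J(Y_{j-1}|X)\,\Lambda_X(U_j)}\le\frac\lambda{q_{j-1}}.$$
By (4) and (11), with probability $1-o(1)$ the cluster is typical and has no crowded read. Markov's inequality then gives, with probability $1-o(1)$,
$$\log\frac{J(Y_d|X)}{J(Y_0|X)}\le-dLh(P_m)+o(L). \tag{16}$$

*The denominator.* A tuple $\mathbf u$ can be picked from distinct occurrences in $y$ in $y!/(y-\mathbf u)!$ ways. So for any law $\nu$ on tuples of a fixed size, the unconditioned output satisfies
$$\mathbf E\sum_{\text{picks }\mathbf u}\nu(\mathbf u)\frac{J(Y-\mathbf u)}{J(Y)}\le\sum_{\mathbf u}\nu(\mathbf u)\sum_{y\supseteq\mathbf u}P(y-\mathbf u)\le1.$$
For $0\le k<j\le d$, keep only the picks formed by the last $j-k$ reads of a cluster of size $j$. This yields
$$\mathbf E\Big[M\,\nu_{j-k}(U_{k+1},\dots,U_j)\frac{J(Y_k)}{J(Y_j)}\Big]\le\frac1{q_j}.$$
Use this for $(k,j)=(0,d)$ and for each pair $(j-1,j)$. By Markov's inequality and (11), with probability $1-o(1)$,
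$$\log\frac{J(Y_d)}{J(Y_0)}\ge-L\min\{H_d(P_m)-b,\ d(H_1(P_m)-b)\}-o(L).$$
Subtracting this from (16) proves (b). ∎

## D Proof of Lemma 4

Give each molecule $m$ a read $U_m$ and an independent uniform time $t_m\in[0,1]$. The output lists the reads with $t_m\le1-q$ in order of time. Fix a small $\eta>0$. Let $n_m$ count the other molecules within distance $(p+\eta)L$ of $U_m$, and put
$$\mathcal E=(1-q)M\,\mathbf E\log(1+n_m).$$
Let $P_e$ be the probability that $d_H(U_m,X_m)>(p+\eta)L$ and some other molecule is at least as close to $U_m$ as $X_m$ is.

Given a read, list all molecules within $(p+\eta)L$ of it, or one nearest molecule if there are none. This list has at most $1+n_m$ entries and misses the source with probability at most $P_e$. Apply Fano's inequality to each read, with $H(P_e)\le P_e\log M+O(1/M)$. We get
$$H(S|X,Y)\le\mathcal E+2MP_e\log M+O(1).$$
We will show that, for some $c=c(\eta,q)>0$,
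$$(1+c)\,\mathcal E\le\mathcal D+M^{2+\eta-\beta(1-H(s+2\eta))+o(1)}, \tag{D1}$$
$$2MP_e\log M\le o(1)\,\mathcal D+M^{2-\beta\kappa+\beta H(\eta)+o(1)}. \tag{D2}$$
For large $M$, the resulting coefficient of $\mathcal D$ is below $1$. Letting $\eta\to0$ then proves the lemma.

Both bounds use the following test. Let $\psi_k\ge0$ depend on $Y_1,\dots,Y_k$ and on independent randomness. Suppose its average over a uniform $Y_k$ is always at most $\alpha$. The chain rule and the variational formula for divergence give
$$\mathbf E\sum_{k\le N}\log(1+\psi_k)\le\mathcal D+M\log(1+\alpha)\le\mathcal D+2M\alpha. \tag{17}$$

### D.1 Proof of (D1)

Let $\psi_k$ be $M^\eta$ times the number of earlier reads within $(s+2\eta)L$ of $Y_k$. We may take $\alpha=M^{1+\eta}2^{-L(1-H(s+2\eta))}$.

Condition on $X$, $m$, $U_m$ and $t_m=t\le1-q$, and suppose $n=n_m\ge1$. Each of the $n$ neighbors comes earlier with probability $t$. Its read is within $(s+2\eta)L$ of $U_m$ with probability at least $1/2$. These events are independent, so the count dominates a $\mathrm{Bin}(n,t/2)$ variable.

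By Chernoff's bound, the count exceeds $nt/4$ with probability at least $1-e^{-nt/16}\ge t/32$. On that event,
$$\log(1+\psi)\ge\log(1+n)+\eta\log M+\log(t/8).$$
Also $e^{-nt/16}\log(1+n)\le1+\log(16/t)$. So the conditional mean of $\log(1+\psi)$ is at least
$$\log(1+n)+\frac{t\eta}{32}\log M-O\big(1+\log(1/t)\big).$$
Integrate over $t\in[0,1-q]$ and use $1+n\le M$. For large $M$, the left side of (17) is at least $(1+c)\mathcal E$, with $c=(1-q)\eta/128$. ∎

### D.2 Proof of (D2)

Define
$$\Psi(r,w)=\max_{x\ge0}\big[-rx\log e-w\log(p+\bar pe^{-x})-\bar w\log(\bar p+pe^{-x})\big].$$
By the method of types, a word of weight at most $wL$ has weight at most $rL$ after the BSC with probability at least $2^{-L\Psi(r,w)-o(L)}$, uniformly in $r$ and $w$.

**Lemma 5.** *For each $w\in[p,1/2]$ there is $r\in(0,1/2]$ with*
$$\Psi(r,w)\le D(w\|p)\qquad\text{and}\qquad H(r)+\Psi(r,w)-D(w\|p)\le1-\kappa.$$

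Let $w\in(p+\eta,1/2)$, with $wL$ an integer. Flip each bit of each read again, with probability $(w-p)/(1-2p)$. The result $\tilde U_m$ is a BSC$(w)$ output of $X_m$. Let $e_w$ be the probability that $d_H(\tilde U_m,X_m)=wL$ and another molecule is within $wL$ of $\tilde U_m$. A change of measure, with Chernoff's bound for weights at least $L/2$, gives
$$P_e\le\sum_w2^{-LD(w\|p)}e_w+z^L. \tag{18}$$

Take $r_0$ from Lemma 5 and set $r=(1-\eta)r_0+\eta/2$. Then $H(r)\le H(r_0)+H(\eta)$. The function $\Psi(\cdot,w)$ is convex and vanishes at $1/2$, so $\Psi(r,w)\le(1-\eta)\Psi(r_0,w)$.

Let $\psi_k$ indicate that some earlier read $Y_j$ is within $rL$ of the perturbed read $\tilde Y_k$. We may take $\alpha=M2^{-L(1-H(r))}$. On the event defining $e_w$, select one neighboring molecule $m'$. We have $t_{m'}<t_m\le1-q$ with probability $(1-q)^2/2$, and the noise in $U_{m'}$ is independent of this selection. Thus (17) gives
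$$Me_w\,2^{-L\Psi(r,w)-o(L)}\le\mathcal D+2M^22^{-L(1-H(r))}.$$
By the two inequalities of Lemma 5,
$$M2^{-LD(w\|p)}e_w\le2^{-L\eta D(p+\eta\|p)+o(L)}\,\mathcal D+M^22^{-L(\kappa-H(\eta))+o(L)}.$$
The sum in (18) has at most $L$ terms, and $z\le(1+z)/2\le2^{-\kappa}$. This proves (D2). ∎

### D.3 Proof of Lemma 5

Define $r^*\in[s,1/2)$ by $H(r^*)=1-\kappa$, and put $w^*=r^**p$. We use two facts. First, Gibbs' inequality gives, for all $w$,
$$H(w)-D(w\|p)\le2\log(\sqrt p+\sqrt{\bar p})=\log(1+z)\le H(r^*).$$
Second, if $w=v*p$ with $0<v\le1/2$, differentiation shows that the maximum defining $\Psi(v,w)$ is attained at $e^x=\bar v/v$. Its value is $H(w)-H(v)$.

If $w\ge w^*$, write $w=v*p$ with $v\ge r^*$. The two facts show that $r=v$ works.

If $p\le w\le w^*$, take $r=r^*$. It suffices to show that, for $x\ge0$,
$$F(w,x)=-r^*x-w\ln(p+\bar pe^{-x})-\bar w\ln(\bar p+pe^{-x})-D(w\|p)\ln2\le0.$$
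This holds at $x=0$. It holds at $w=p$ because $p*p=s\le r^*$, and at $w=w^*$ by the two facts. Also $F\to-\infty$ as $x\to\infty$. So a positive maximum would occur at an interior point $(w_0,x_0)$.

The derivative $\partial_xF$ increases strictly in $w$, decreases strictly in $x$, and vanishes at $(w^*,\ln((1-r^*)/r^*))$. Hence
$$1<e^{x_0}<\frac{1-r^*}{r^*}\le\gamma,\qquad\text{where }\gamma=\bar s/s.$$
Since $F$ is strictly concave in $w$, its maximizer over $w\in[0,1]$ is continuous in $x$ and equals $w_0$ at $x_0$. Thus $x_0$ is a local maximum of
$$\max_{w\in[0,1]}F(w,x)=\phi(x)-r^*x,$$
where
$$\phi(x)=\ln\Big(\frac p{p+\bar pe^{-x}}+\frac{\bar p}{\bar p+pe^{-x}}\Big)=\ln\frac{\gamma+e^x}{\gamma+\cosh x}.$$
With $t=e^x$, direct calculation gives
$$\phi'(x)-s=\frac{t(t-1)}{(1+\gamma)(\gamma+t)(t^2+2\gamma t+1)}\cdot\Big(\gamma^2-2\gamma-1-t-\frac{\gamma^2}t\Big).$$
On $1<t<\gamma$, the second factor has positive derivative. The first factor is positive, and its logarithmic derivative is at least
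$$\frac1{t-1}-\frac1{t+\gamma}-\frac1{t+2\gamma}>0.$$
At $x_0$ we have $\phi'=r^*\ge s$, so the second factor is nonnegative. It follows that $\phi''(x_0)>0$, which is impossible at a local maximum. ∎

## E Proof of Corollary 1

We use the series
$$\Big(1-H\Big(\frac{1-a}2\Big)\Big)\ln2=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}\le\frac{a^2}2+\frac{a^4}5,\qquad0\le a\le1. \tag{19}$$

**(a)** Theorems 1 and 2 give (2) when $\beta\kappa>3/2$. The condition in (1) implies $\beta R_2>2$, because $s\le2p<1/2$. It therefore suffices to show that $R_0\ge\frac34R_2$.

Put $y=1-z$. The value $a=1-z^2$ in (19) gives $R_2$, and $a^2=y(1-z)(1+z)^2\le\frac{32}{27}y$. Also $R_0\ln2=-\ln(1-y/2)\ge y/2+y^2/8+y^3/24$. Hence
$$\Big(R_0-\frac34R_2\Big)\ln2\ge y\Big(\frac1{18}-0.086\,y+\frac{y^2}{24}\Big)>0.$$

**(b)** By Theorems 1 and 2, it suffices to show that $\theta>1/2$. This is immediate if $\kappa=R_2$.

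Suppose $p\ge0.1$, so that $z\ge0.6$. By (19), $R_2/(1-z^2)^2$ decreases in $z$. So does $(1-z^2)^2/R_0$, whose logarithmic derivative is at most $(2-4z)/(1-z^2)$. At $p=0.1$ we have $R_2<0.320<R_0$. Hence $\kappa=R_2$ throughout this range.

Suppose $p\le0.03$ and $\kappa=R_0$. For $a^2=(1-z)/(1+z)$, we have $R_0=\log(1+a^2)$ and $R_{\rm cr}=1-H((1-a)/2)$. By (19), $R_{\rm cr}/R_0$ increases in $a$, and so decreases in $p$. At $p=0.03$ we have $R_{\rm cr}>0.39>\frac23R_0$. Thus $\frac23R_0\le R_{\rm cr}$ throughout this range. Since $1/\beta>\frac23R_0$,
$$\beta E_r(1/\beta)\le\beta E_r\big(\tfrac23R_0\big)=\frac{\beta R_0}3<\frac12.$$
So $\theta>1/2$ in this case too. ∎
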